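\documentclass{article}
\usepackage{amsfonts, amsmath, amsthm}
\usepackage{booktabs, tabularx}
\usepackage[parfill]{parskip}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand*\de{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title{First-order accuracy of the local time estimator in reflected score matching via mirror extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score matching for a reflected diffusion involves a boundary term. Nordenh\"og and Sharma write this term as an integral against the local time and estimate it from the overshoots of the symmetrized Euler scheme. We give a short proof that their estimator has bias $O(h)$, where $h$ is the time step. The solution of the associated Neumann problem is continued across the boundary in such a way that the reflection step makes no error. It\^o's formula then bounds the bias in terms of the overshoots, and the same bound, applied to a constant integrand, controls the overshoots. Two derivatives of the solution suffice instead of four. The argument needs no smoothness assumption on that solution, and on non-convex domains it improves the rate $h^{1-\epsilon}$ of the original proof to $h$.
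\end{abstract}

\section{Introduction}
A diffusion model produces samples by reversing a noising process, using a network $s_\theta$ trained to match the score $\nabla\ln\rho_t$ of the noised data \cite{song}. If the data must lie in a domain $G$, the noising process can be reflected at $\partial G$ \cite{lou,fishman}. The integration by parts that removes the unknown score from the loss \cite{hyvarinen} then leaves the surface term $\int_{\partial G}\rho_t\la s_\theta\cdot n\ra\de S$.

One can dispose of this term by making the network vanish on the boundary \cite{fishman}, or by prescribing its normal component there \cite{wang}. Nordenh\"og and Sharma \cite{NS} leave the boundary values free and estimate the term along simulated paths. Their main quantitative result \cite[Proposition~4.3]{NS} is that the estimator has bias $O(h)$. The underlying scheme is due to Bossy, Gobet and Talay \cite{BGT}, who proved weak order one for functions of the terminal position. Leimkuhler, Sharma and Tretyakov \cite{LST} proved weak order one for local time integrals, with Rademacher increments and with data satisfying compatibility conditions.

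The proof in \cite{NS} adapts the lemmas of \cite{LST} to Gaussian increments. It reaches the rate $h$ on convex domains and $h^{1-\epsilon}$ on general ones. It also assumes that the solution $u$ of a Neumann problem is smooth up to the terminal time. This assumption is restrictive: $u$ vanishes at that time and $\partial_nu=\la s_\theta\cdot n\ra$, so the normal component of the network must vanish at that time as well.

\paragraph{Notation.}
The set $G\subset\R^d$ is a bounded domain with outward unit normal $n$ and surface measure $\de S$. We write $\la a\cdot b\ra$ for the scalar product of vectors, $M:M'$ for that of matrices, and $a^+=\max(a,0)$. The signed distance to $\partial G$, positive outside $G$, is $r(x)$, so that $r^+(x)=\dist(x,\bar G)$. The horizon $T$ is fixed. Constants $C,c>0$ depend only on $G$, $T$, the drift $b$ and the integrand $\psi$ introduced below.

\paragraph{Our contributions.}
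We prove the $O(h)$ bound for the Gaussian scheme on every bounded $C^4$ domain, with $C^2$ drift and any initial law (Proposition~\ref{prop:main}). No result on numerical schemes is quoted. The only input from PDE theory is the classical Green function of the Neumann problem. Table~\ref{tab} shows which parts of the earlier argument are removed. Section~\ref{sec:loss} also explains how the statement printed in \cite{NS} has to be read in order to be true.

Telescoping along the solution of a backward equation is the standard approach to weak errors \cite{TT}, and a continuous interpolation of the scheme is already used in \cite{BGT}. Extension by reflection is classical too. Closest to our use of it is Nittka \cite{nittka}, who combines it with Gaussian steps to obtain a product formula, without a rate, for the Neumann and Robin heat semigroups. What we add is the residual bound for the extension with inhomogeneous data (Lemma~\ref{lem:mirror}), and the observation that the resulting error bound controls its own right-hand side.

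\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabularx}{\textwidth}{lXX}
\toprule
 & \textbf{Proof in \cite{NS}, using \cite{LST}} & \textbf{Present proof}\\
\midrule
Solution $u$ & Four bounded derivatives, assumed & Two derivatives, with a bound that is proved\\
Euler step & Fourth-order Taylor expansion & It\^o's formula\\
Reflection step & Third-order Taylor expansion & An identity\\
Overshoots & Separate lemma on the steps that leave $\bar G$ & The error bound itself, with integrand $1$\\
Gaussian tails & Truncation at an $h$-dependent level; convex case separate & A fourth moment\\
\bottomrule
\end{tabularx}
\end{table}

\section{Reflected Langevin diffusion and its Neumann problem}
Subsection~\ref{sub:dyn} introduces the noising process. Subsection~\ref{sub:facts} states the two classical facts that we quote.

\subsection{Reflected (overdamped) dynamics}\label{sub:dyn}
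Throughout, $\partial G$ is $C^4$ and $b\in C^2(\bar G;\R^d)$. We extend $b$ to a compactly supported $C^2$ field on $\R^d$ and put $A=\Delta+\la b\cdot\nabla\ra$. The noising process is the $\bar G$-valued solution \cite{LS} of
\begin{align}\label{sde}
X(t)=X_0+\int_0^tb(X(s))\de s+\sqrt2\,W_t-\int_0^tn(X(s))\de L_s .
\end{align}
Here $X_0$ has an arbitrary law on $\bar G$ and is independent of the Brownian motion $W$. Together they generate the filtration $(\mathcal F_s)$. The local time $L$ is continuous and non-decreasing, starts from zero, and grows only when $X\in\partial G$.

\subsection{Normal coordinates and the Green function}\label{sub:facts}
\paragraph{Normal coordinates \cite[Section~14.6]{GT}.}
For some $\delta>0$, the map $(z,r)\mapsto x=z+rn(z)$ is a $C^3$ diffeomorphism from $\partial G\times(-3\delta,3\delta)$ onto $\{|r(x)|<3\delta\}$. In these coordinates $r=r(x)$, and $z=\Pi(x)$ is the boundary point nearest to $x$. The mirror map
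\[
R(z+rn(z))=z-rn(z)
\]
is therefore $C^3$. On $\partial G$ its Jacobian is the orthogonal matrix $I-2nn^\top$.

\paragraph{Green function \cite{GS}, \cite[Chapter~VI]{GM}.}
The Neumann problem for $\partial_\tau-A$ in $G$ has a Green function $p$ satisfying
\begin{align}\label{kernel}
|D_x^jp(\tau,x,y)|\le C\tau^{-(d+j)/2}e^{-c|x-y|^2/\tau},\qquad j=0,1,2,\quad 0<\tau\le T .
\end{align}
Write $P_\tau f=\int_Gp(\tau,\cdot,y)f(y)\de y$. For continuous $f$ and H\"older continuous $g$, the function $v(\tau)=P_\tau f+\int_0^\tau P_{\tau-q}\,g(q)\de q$ is the unique solution in $C([0,T]\times\bar G)\cap C^{1,2}((0,T]\times\bar G)$ of
\[
\partial_\tau v=Av+g,\qquad \partial_nv=0\quad(\tau>0),\qquad v(0)=f .
\]
In particular, $P_\tau1=1$.

\section{Approximating the diffusion and its local time}\label{sec:scheme}
Let $h=T/N$ and $t_k=kh$. The symmetrized scheme starts from $X_0$. Given $X_k$, it makes the Euler step
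\[
X'_{k+1}=X_k+b(X_k)h+\sqrt2\,(W_{t_{k+1}}-W_{t_k})
\]
and records the overshoot $d_{k+1}=r^+(X'_{k+1})$, together with a boundary point $X^\pi_{k+1}$ nearest to $X'_{k+1}$. It then sets
\begin{align}\label{scheme}
X_{k+1}=X'_{k+1}-2d_{k+1}\,n(X^\pi_{k+1}).
\end{align}
If $d_{k+1}>\delta$, this formula may be ambiguous or may give a point outside $\bar G$. In that case we allow any $\mathcal F_{t_{k+1}}$-measurable choice of the nearest point and of $X_{k+1}\in\bar G$. For instance, one may keep \eqref{scheme} whenever it gives a point of $\bar G$.

For a function $\psi$ on $[0,T]\times\partial G$, the integral $\int\psi\de L$ is estimated by replacing $\de L$ with $2d_{k+1}$. The bias at time $t_m$ is
\begin{align}\label{bias}
e_m(\psi)=2\,\E\sum_{k=0}^{m-1}d_{k+1}\psi(t_k,X^\pi_{k+1})-\E\int_0^{t_m}\psi(s,X(s))\de L_s .
\end{align}

\section{Score-matching loss and the bias of its estimator}\label{sec:loss}
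In this section $\psi(s,z)=\la s_\theta(s,z)\cdot n(z)\ra$. We first recall from \cite{NS} how the local time enters the loss.

\begin{proposition}\label{prop:loss}
Let $s_\theta\in C^1([0,T]\times\R^d;\R^d)$. Suppose that the density of $X(s)$ is a positive solution $\rho\in C^{1,2}((0,T]\times\bar G)$ of $\partial_s\rho=\Delta\rho-\diver(b\rho)$, and that $C_0=\frac1T\E\int_0^T|\nabla\ln\rho|^2\de s$ is finite. Then, with all integrands evaluated at $(s,X(s))$,
\[
\frac1T\E\int_0^T|s_\theta-\nabla\ln\rho|^2\de s
=\frac1T\E\int_0^T\big(|s_\theta|^2+2\diver s_\theta\big)\de s-\frac2T\E\int_0^T\psi\de L_s+C_0 .
\]
\end{proposition}

In \cite[Proposition~4.2]{NS} the boundary term is $\frac2t\int_0^t\psi\de L$, averaged over $t\in[0,T]$. That average gives time $s$ an extra weight $\ln(T/s)$, so the term should be taken at $t=T$, as above. The main result covers every $t$ and does not depend on Proposition~\ref{prop:loss}.

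\begin{assumption}\label{ass}
The function $\psi$, its time derivative, and its tangential derivatives of order at most two are H\"older continuous on $[0,T]\times\partial G$.
\end{assumption}

\begin{proposition}[Main result]\label{prop:main}
Let $\partial G$ be $C^4$, let $b\in C^2(\bar G)$, and let Assumption~\ref{ass} hold. For every $t\in(0,T]$ and every $h=T/N$,
\begin{multline*}
\bigg|\frac1t\,\E\int_0^t\la s_\theta(s,X(s))\cdot n(X(s))\ra\de L_s\\
-\frac2t\,\E\sum_{k=0}^{\lfloor t/h\rfloor-1}d_{k+1}\la s_\theta(t_k,X^\pi_{k+1})\cdot n(X^\pi_{k+1})\ra\bigg|\le Ct^{-3/2}\,h ,
\end{multline*}
where $C$ does not depend on $h$, $t$ or the law of $X_0$. Moreover, $|e_m(\psi)|\le Ch$ for all $m\le N$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:proofs}.

\paragraph{Relation to the original statement.}
The left-hand side above is the quantity called ``Error'' in the proof of \cite[Proposition~4.3]{NS}. The indicator of $X'_{k+1}\notin\bar G$ is built into our $d_{k+1}$. On two points we follow that proof rather than the printed statement, and Appendix~\ref{app:examples} shows why this is necessary.
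\begin{itemize}
\item The printed statement evaluates $s_\theta$ at $X'_{k+1}$, while its proof evaluates it at $X^\pi_{k+1}$. With $X'_{k+1}$, the bias can be as large as $c\sqrt h$.
\item The printed statement specifies no regularity for $s_\theta$. Its proof uses lemmas of \cite{LST} that require $u$ to lie in the parabolic H\"older class $C^{2,4}$, and this implies Assumption~\ref{ass} because $\psi=\partial_nu$. Our hypothesis is therefore weaker. It holds for every $s_\theta\in C^3$, including the SiLU networks used in \cite{NS}. If $s_\theta$ is only $C^1$, the $O(h)$ bound can fail.
\end{itemize}

\appendix
\section{Technical results}
Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\delta,\delta]$ and $0$ outside $(-2\delta,2\delta)$. For any $\psi$ satisfying Assumption~\ref{ass}, put
\[
\eta(x)=\chi(r(x))\,r(x),\qquad \phi(s,x)=\eta(x)\,\psi(s,\Pi(x)),\qquad g=(\partial_s+A)\phi ,
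\]
all three being zero where $|r|\ge2\delta$. The function $\phi$ is odd in $r$ and satisfies $\phi=0$ and $\partial_n\phi=\psi$ on $\partial G$. The function $g$ is H\"older continuous, with some exponent $\alpha\in(0,1)$.

\subsection{Proofs related to the loss and its estimator}\label{app:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:loss}}]
After expanding the square and applying the divergence theorem to the cross term, it remains to check the known identity (cf.\ \cite{gobet})
\[
\E\int_0^T\psi\de L_s=\int_0^T\!\!\int_{\partial G}\psi\rho\de S\de s .
\]
Both sides integrate $\psi$ against a measure on $(0,T)\times\partial G$, so we may take $\psi$ to be $C^3$ and to vanish near $s=0$ and $s=T$. By It\^o's formula for $\phi(s,X(s))$, the left side equals $\int_0^T\!\int_G\rho\,(\partial_s+A)\phi\de x\de s$. Integrate by parts. The interior terms cancel by the equation for $\rho$. Since $\phi=0$ on $\partial G$, the only boundary term is $\rho\,\partial_n\phi=\rho\psi$.
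\end{proof}

For the next two lemmas, fix $t\in(0,T]$ and write $w(s)=(t-s)^{-1/2}$. Since $w\ge T^{-1/2}$, bounded terms can be absorbed into $Cw$. Constants do not depend on $t$.

\begin{lemma}\label{lem:pde}
There is a function $u\in C([0,t]\times\bar G)\cap C^{1,2}([0,t)\times\bar G)$ with $u(t,\cdot)=0$, $|u|\le C$ and, for $s<t$,
\[
(\partial_s+A)u=0,\qquad \partial_nu=\psi,\qquad \|u(s)\|_{C^2(\bar G)}\le Cw(s).
\]
It satisfies $\E\, u(0,X_0)=\E\int_0^t\psi\de L_s$. Also, $\ell(s):=\E L_s$ satisfies $0\le\ell'(s)\le Cs^{-1/2}$ on $(0,T]$.
\end{lemma}

\begin{proof}
By Subsection~\ref{sub:facts} with time reversed, the bounded function
\[
u(s)=\phi(s)-P_{t-s}\phi(t)+\int_s^tP_{q-s}\,g(q)\de q
\]
solves the problem. Since $P_\tau1=1$, for $j=1,2$ we have
\[
D^jP_\tau f(x)=\int_GD^j_xp(\tau,x,y)\,\big(f(y)-f(x)\big)\de y .
\]
Thus \eqref{kernel} gives $\|P_\tau f\|_{C^2}\le C\tau^{\beta/2-1}\|f\|_{C^{0,\beta}}$ for $0<\beta\le1$. Taking $\beta=1$ for $\phi(t)$ and $\beta=\alpha$ for $g(q)$ bounds $\|u(s)\|_{C^2}$. The formula for $\E\,u(0,X_0)$ is It\^o's formula for $u(s,X(s))$, with $s\uparrow t$. For $\psi\equiv1$ and $t=T$ it gives, after a shift in time, $\ell(s)=\E\,u(T-s,X_0)$. The bound on $\ell'$ now follows from $\partial_su=-Au$.
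\end{proof}

We extend $u$ to $\R^d$ by the rule that the scheme applies to an overshoot:
\begin{align}\label{ext}
U(s,x)=\begin{cases}u(s,x),&x\in\bar G,\\ \chi(r(x))\,u(s,R(x))+2\phi(s,x),&x\notin\bar G.\end{cases}
\end{align}
The function $U$ is continuous, satisfies $|U|\le C$, and vanishes where $r\ge2\delta$. It also nearly solves the equation outside $G$.

\begin{lemma}\label{lem:mirror}
The function $U$ belongs to $C^{1,2}([0,t)\times\R^d)$. With $F=(\partial_s+A)U$,
\[
\|U(s)\|_{C^2(\R^d)}\le Cw(s),\qquad |F(s,x)|\le Cw(s)\,r^+(x).
\]
\end{lemma}

\begin{proof}
For $|r|<\delta$, the function $U-\phi$ is the even extension in $r$ of $u-\phi$. The derivatives $\partial_r(u-\phi)$ and $\partial_z\partial_r(u-\phi)$ vanish at $r=0$, so this extension is $C^{1,2}$. The chain rule gives the first bound, and also $|F|\le Cw$.

Since $F=0$ on $\bar G$, it remains to consider $x=z+rn(z)$ with $0<r<\delta$. Let $J$ be the Jacobian of $R$, and let $A$ act on $R$ componentwise. Using $\partial_su=-Au$ and omitting the time argument, we obtain
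\[
F=(JJ^\top-I):(D^2u)\circ R+\big\la(AR-b\circ R)\cdot(\nabla u)\circ R\big\ra+2g .
\]
By continuity of $F$, the right side vanishes at $z$. Each of its terms changes by at most $Cwr$ between $z$ and $x$:
\begin{itemize}
\item in the first, $JJ^\top-I=O(r)$, because $J(z)$ is orthogonal;
\item the second has gradient at most $Cw$, because $R$ is $C^3$;
\item in the third, $g=(\psi\circ\Pi)\,Ar+r\,(\partial_s+A)(\psi\circ\Pi)$, because $\psi\circ\Pi$ is constant along normals, and $Ar$ is Lipschitz.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
\emph{Step 1: the bias is bounded by the overshoots.}
Let $1\le m\le N$, and take $u$, $U$ and $w$ with terminal time $t_m$. For $k<m$, interpolate the Euler step by
\[
Y_s=X_k+b(X_k)(s-t_k)+\sqrt2\,(W_s-W_{t_k}),\qquad t_k\le s\le t_{k+1}.
\]
Note that $r^+(Y_s)\le|Y_s-X_k|$ and $\E|Y_s-X_k|^4\le Ch^2$.

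If $d_{k+1}\le\delta$, the definition \eqref{ext} says exactly that
\begin{align}\label{exact}
U(t_{k+1},X'_{k+1})=u(t_{k+1},X_{k+1})+2d_{k+1}\psi(t_{k+1},X^\pi_{k+1}).
\end{align}
Otherwise the two sides differ by at most $C(1+d_{k+1})\le Cd_{k+1}^4$. Hence their expectations differ by at most $Ch^2$.

By It\^o's formula,
\begin{multline}\label{ito}
\E\,U(t_{k+1},X'_{k+1})-\E\,u(t_k,X_k)\\
=\int_{t_k}^{t_{k+1}}\E\Big[F(s,Y_s)+\big\la(b(X_k)-b(Y_s))\cdot\nabla U(s,Y_s)\big\ra\Big]\de s .
\end{multline}
(For $k=m-1$, stop before $t_m$ and pass to the limit, using that $U$ is bounded and continuous.) To bound the integrand we use a second consequence of It\^o's formula:
\begin{align}\label{short}
\big|\E[f(Y_{s'})\mid\mathcal F_s]-f(Y_s)\big|\le Ch\|f\|_{C^2(\R^d)},\qquad t_k\le s\le s'\le t_{k+1}.
\end{align}

In the drift term of \eqref{ito}, replacing $\nabla U(s,Y_s)$ by $\nabla U(s,X_k)$ costs at most $Cw(s)\,\E|Y_s-X_k|^2\le Cw(s)h$. After this replacement, condition on $\mathcal F_{t_k}$. By \eqref{short} with $f=b$, what remains is also at most $Cw(s)h$ in absolute value.

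For the term $F$, observe that $\eta\le r^+\le\eta^++(r^+)^2/\delta$. By \eqref{short} with $f=\eta$, we have $\eta^+(Y_s)\le\E[d_{k+1}\mid\mathcal F_s]+Ch$. Lemma~\ref{lem:mirror} therefore gives
\[
\E|F(s,Y_s)|\le Cw(s)\,\E\,r^+(Y_s)\le Cw(s)\,(h+\E d_{k+1}).
\]

Now combine \eqref{exact} and \eqref{ito}. Changing $\psi(t_{k+1},\cdot)$ to $\psi(t_k,\cdot)$ costs $Ch\,\E d_{k+1}$, and $\int_{t_k}^{t_{k+1}}w\de s\le2hw(t_k)$. Thus
\[
\big|\E\big[u(t_{k+1},X_{k+1})-u(t_k,X_k)+2d_{k+1}\psi(t_k,X^\pi_{k+1})\big]\big|\le Chw(t_k)\,(h+\E d_{k+1}).
\]
By Lemma~\ref{lem:pde}, the expectations on the left sum over $k<m$ to $e_m(\psi)$. Since $\sum_{k<m}hw(t_k)\le2\sqrt T$, we arrive at
\begin{align}\label{key}
|e_m(\psi)|\le Ch(1+S),\qquad S:=\max_{1\le j\le N}\ \sum_{k<j}\frac{2\,\E d_{k+1}}{\sqrt{t_j-t_k}} .
\end{align}

\emph{Step 2: the overshoots are bounded by the bias.}
Step 1 applies to $\psi\equiv1$. Writing $e_k=e_k(1)$, the definition \eqref{bias} gives $e_0=0$ and
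\[
2\,\E d_{k+1}=\ell(t_{k+1})-\ell(t_k)+e_{k+1}-e_k .
\]
The weights $(t_j-t_k)^{-1/2}$ increase with $k$, and the last one is $h^{-1/2}$. Use Lemma~\ref{lem:pde} for the increments of $\ell$ and summation by parts for those of $e$:
\[
\sum_{k<j}\frac{2\,\E d_{k+1}}{\sqrt{t_j-t_k}}\le C\int_0^{t_j}\frac{\de s}{\sqrt{s(t_j-s)}}+\frac2{\sqrt h}\max_{k\le N}|e_k| .
\]
The integral equals $\pi$, so \eqref{key} yields
\[
S\le C+C\sqrt h\,(1+S).
\]
The crude bound $\E d_{k+1}\le C\sqrt h$ shows that $S\le C/\sqrt h<\infty$. For $h$ below a fixed threshold, the last display therefore gives $S\le C$. Above that threshold the crude bound gives the same. By \eqref{key}, $|e_m(\psi)|\le Ch$ for all $m\le N$.

Finally, let $t\in(0,T]$ and $m=\lfloor t/h\rfloor$. By Lemma~\ref{lem:pde},
\[
\Big|\E\int_{t_m}^t\psi\de L_s\Big|\le C\big(\sqrt t-\sqrt{t_m}\big)\le Ch/\sqrt t .
\]
Adding $|e_m(\psi)|$ and dividing by $t$ proves the proposition.
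\end{proof}

\paragraph{The proof under the original smoothness assumption.}
The weight $w$, the bound \eqref{kernel} and Step~2 serve to handle the singularity of $u$ at the terminal time. Suppose instead, as in \cite{NS}, that $t=T$ and that $u$ has a $C^{2,4}$ extension beyond $[0,T]\times\bar G$. Then Step~1 holds with $w\equiv1$ and gives
\[
|e_N(\psi)|\le Ch\Big(1+\sum_{k<N}\E d_{k+1}\Big).
\]
The sum is bounded by telescoping, since $2d_{k+1}=\eta(X'_{k+1})-\eta(X_{k+1})+O(d_{k+1}^4)$ and $\E\eta(X'_{k+1})\le\E\eta(X_k)+Ch$. A truncated distance function is used similarly for the projection scheme in \cite{psgld}.

The appendix of \cite{NS} also quotes from \cite{LST} a variant with Rademacher increments, under the same assumption on $u$. The telescoping bound holds for that chain too. The last display then follows as in \cite{LST} from Taylor's formula, which gives an error $O(h^2)$ for the Euler step and $O(d_{k+1}^3)=O(hd_{k+1})$ for the reflection. We do not remove the smoothness assumption for that variant.

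\subsection{Two examples concerning the statement}\label{app:examples}
These examples are not used in the proofs above. In both, $b=0$, $t=T$, $h$ is small, and $\xi$ denotes a standard normal variable.

\paragraph{Evaluating the network at $X'_{k+1}$ loses half an order.}
Take $G=(-1,1)$, let $X_0$ be uniform, and treat large overshoots by repeated folding. Then every $X_k$ is uniform. The field $s_\theta(x)=x^3-x$ vanishes on $\partial G$, so the local time integral is zero. However, $s_\theta(X'_{k+1})\,n(X^\pi_{k+1})\ge2d_{k+1}$ whenever $d_{k+1}>0$, and
\[
\E d_{k+1}^2\ge h\,\mathbb P(X_k>1-\sqrt h)\,\mathbb P(\sqrt2\,\xi>2)=ch^{3/2}.
\]
Summing over the $T/h$ steps gives a bias of at least $c\sqrt h$.

\paragraph{A $C^1$ network is not enough.}
Let $G\subset\R^2$ be smooth and bounded, and let it agree with $\{x_1<0\}$ near $X_0=0$. Every $C^1$ function $\psi$ on $[0,T]\times\partial G$ is the normal component of a $C^1$ field. Suppose that $e_N(\psi)=O(h)$ for each such $\psi$. The uniform boundedness principle and mollification then give $|e_N(\psi)|\le Kh\|\psi\|_{C^{0,1}}$ for all Lipschitz $\psi$, with one constant $K$.

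Take $\psi(s,z)=(\epsilon-s-|z|)^+$ with $\epsilon=h^{1/4}$. Its Lipschitz norm is bounded uniformly in $h$. Up to time $\epsilon+h$, the diffusion and the chain stay in the region where $G$ is a half-plane, except with probability $O(e^{-c/\epsilon})$. By the Cauchy--Schwarz inequality, we may therefore compute in the half-plane at a cost of $o(h)$.

There the two coordinates are independent, and the first coordinates of $X(t_k)$ and $X_k$ both have the law of $-\sqrt{2t_k}\,|\xi|$. Hence $\ell(s)=2\sqrt{s/\pi}$ and $2\,\E d_{k+1}=\ell(t_{k+1})-\ell(t_k)$. With $\mu(s)=\E(\epsilon-s-\sqrt{2s}\,|\xi|)^+$, this gives
\[
-e_N(\psi)=\sum_{k<N}\int_{t_k}^{t_{k+1}}\big(\mu(s)-\mu(t_{k+1})\big)\,\ell'(s)\de s+O(h).
\]
The function $\mu$ is non-increasing, and $-\mu'(s)\ge cs^{-1/2}$ for $s\le\epsilon^2/4$. So every summand is non-negative, and those with $t_{k+1}\le\epsilon^2/4$ are at least $ch/(k+1)$. All constants here are independent of $h$. It follows that $|e_N(\psi)|\ge ch\ln(1/h)$, a contradiction.

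\end{document}
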